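\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\mathsf w}
\newcommand{\x}{\mathsf x}
\newcommand{\g}{\mathfrak g}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\Tp}{(\mathrm T_p)}
\newcommand{\Mf}{(\mathrm M_4)}
\newcommand{\Wf}{(\mathrm W_4)}
\DeclareMathOperator{\Tr}{Tr}

\title{\bfseries Largest Eigenvalues of the Conjugate Kernel\\ under Optimal Tail Assumptions}
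\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest eigenvalues of $M=\frac1mYY^\top$, where $Y=f(WX/\sqrt n)$ and $W,X$ are independent rectangular matrices with i.i.d.\ standardized entries. For a class of activation functions containing the ReLU and all polynomials, we give a necessary and sufficient condition on the laws of the entries for the largest eigenvalue to converge in probability to a constant. For the ReLU the condition is a finite fourth moment. For a polynomial of degree $p\ge2$ the critical moment is $6p/(p+1)$. Under this condition we compute the limit of the $k$-th largest eigenvalue for every $k$. The entries may be skewed, and skewness can create an outlier even when $f$ is odd. For power tails we obtain a deformed Fr\'echet law at the threshold and Poisson statistics beyond it.
\end{abstract}

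\section{Introduction}

This paper determines which distributions of the weights and of the data give a deterministic limit to the top of the spectrum of a random single-layered neural network, and computes that limit.

Such a network sends an input $x\in\R^{n}$ to $f(Wx/\sqrt n)$. Here $W$ is an $n_1\times n$ matrix of weights and the activation function $f$ acts on each coordinate. If $m$ inputs are stored in the columns of $X$, the outputs form the matrix $Y=f(WX/\sqrt n)$, and $M=\frac1mYY^\top$ is called the Conjugate Kernel. Its resolvent describes ridge regression on the outputs, and its largest eigenvalue limits the step size of gradient descent for that regression.

The limit $\mu$ of the empirical eigenvalue distribution (e.e.d.) of $M$ was found by Pennington and Worah \cite{PW} for Gaussian entries, and in more general settings in \cite{LLC,BP21,FW}. P\'ech\'e \cite{Pe} identified it with the limit for a linear model. Guionnet and Piccolo \cite{GP} studied the e.e.d.\ for heavy-tailed weights.

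Less is known at the edge. Following work of Fan and Montanari \cite{FM} on inner-product kernels, Benigni and P\'ech\'e \cite{BP22} showed that the largest eigenvalue of $M$ behaves like that of an information-plus-noise matrix built from the kurtoses of $W$ and $X$. They assume that $f$ is analytic and that the entries have superexponential tails and zero third moment. Their limit is explicit when the first or second Hermite coefficient of $f$ vanishes, and they leave the second eigenvalue open. For Gaussian weights and $f$ with bounded derivatives, Wang, Wu and Fan \cite{WWF} described the outliers when the second Hermite coefficient vanishes. Cranston, Wang, Kemp and Mahoney \cite{CWKM} located the two outliers created by that coefficient, for Gaussian weights and Gaussian mixture data. The local laws of \cite{FMPW,MM} apply to random features whose quadratic forms concentrate with overwhelming probability, which is a light-tail assumption.

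For a sample covariance matrix with i.i.d.\ entries, the role of the tails is completely understood. The largest eigenvalue converges almost surely if and only if the fourth moment is finite \cite{YBK,BSY}, and in probability if and only if the tail is $o(t^{-4})$ \cite{Sil}. Heavier tails give Poisson statistics \cite{Sos,ABP}, with a deformed Fr\'echet law at the crossover \cite{Dia,Han}. We prove results of this kind for the Conjugate Kernel. The threshold turns out to depend on the growth of $f$ and to couple the two tails, because a large weight and a large input coordinate are multiplied before $f$ is applied. The results contain the limit theorems of \cite{BP22}, remove the assumptions of analyticity and zero skewness, and settle the second eigenvalue.

Section \ref{sec:res} contains the results and an outline of the proofs. Section \ref{sec:pre} carries out two truncations and recalls facts on sample covariance matrices. Section \ref{sec:multi} solves a multilinear model with bounded entries, and Section \ref{sec:norm} shows that it approximates the truncated matrix in operator norm. The theorems are proved in Section \ref{sec:main}.

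\section{Model and results}\label{sec:res}

Let $W\in\R^{n_1\times n}$ and $X\in\R^{n\times m}$ be independent. Their entries are i.i.d.\ copies of variables $\w$ and $\x$, which have mean $0$ and variance $1$ and do not depend on $n$. Other variances can be absorbed in $f$. We write $w_i$ for the rows of $W$ and $x_j$ for the columns of $X$. The dimensions $n_1$ and $m$ are functions of $n$ with
\[
n/m\to\phi\in(0,\infty),\qquad n/n_1\to\psi\in(0,\infty),\qquad \gamma:=\phi/\psi .
\]
Set $S=WX/\sqrt n$, $Y=f(S)$ and $M=\frac1mYY^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

Let $\N$ be a standard Gaussian variable. We assume the following throughout.
\begin{itemize}
\item $f$ is the difference of two nondecreasing functions of at most polynomial growth, and $\E f(\N)=0<\E f(\N)^2$.
\item Either $f$ is locally absolutely continuous, or $(W_{11}-W_{12})(X_{11}-X_{12})$ is not concentrated on a lattice $h\mathbb Z$.
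\end{itemize}
Thus the centered ReLU is always allowed, and the sign function is allowed for non-lattice entries. We fix a real number $p>1$ such that
\[
|f(y)|\le C(1+|y|)^p .
\]
With $H_k$ the monic Hermite polynomials, put $c_k=\E[f(\N)H_k(\N)]$. The parameters of \cite{BP22} are $\theta_1=\E f(\N)^2$, $\theta_2=c_1^2$ and $\theta_3=c_2^2/4$.

To state the tail conditions, let
\[
U_\ell=\sum_{i=1}^{n_1}|W_{i\ell}|^{2p},\qquad V_\ell=\sum_{j=1}^m|X_{\ell j}|^{2p},\qquad Q_n=n^{-p-1}\max_{\ell\le n}U_\ell V_\ell .
\]
We consider three conditions:
\begin{itemize}
\item[$\Tp$] $Q_n\to0$ in probability.
\item[$\Mf$] Either $c_2=0$, or $\E\w^4+\E\x^4<\infty$.
\item[$\Wf$] $t^4\,\P(|\w|>t)+t^4\,\P(|\x|>t)\to0$ as $t\to\infty$.
\end{itemize}

\begin{lemma}\label{lem:cond}
(i) $\Tp$ implies $\Wf$, and the two are equivalent if $p<2$.

(ii) $\Tp$ holds if $\E|\w|^\alpha+\E|\x|^\beta<\infty$ for some $\alpha,\beta\ge4$ with
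\[
\frac1\alpha+\frac1\beta+\frac1{\min(\alpha,\beta)}\le\frac{p+1}{2p}.
\]
\end{lemma}

The limits are expressed through one rational function and one $3\times3$ matrix. For $t>\theta_2$, set
\begin{equation}\label{eq:rho}
\g(t)=\frac{\theta_1-\theta_2}{t}+\frac{\theta_2}{t-\theta_2},\qquad
\rho(t)=\frac t\psi\big(1+\phi\,\g(t)\big)\big(1+\psi\,\g(t)\big).
\end{equation}
Both $\g$ and $t\g(t)=\theta_1+\theta_2^2/(t-\theta_2)$ are positive, nonincreasing and convex. It follows that $\rho$ is strictly convex. It tends to infinity at both ends of $(\theta_2,\infty)$, so it has a unique minimizer $t_*$. Put
\[
\mathbf u_+=\rho(t_*),\qquad \bar\rho(t)=\rho(\max(t,t_*))\quad(t\ge0).
\]
The function $\bar\rho$ is jointly continuous in $(t,\theta_1,\theta_2)$, and we shall see that $\mathbf u_+$ is the right edge of $\mu$. Next let $s_w=\E\w^3$ and $r_w=(\E\w^4-1-s_w^2)^{1/2}$, define $s_x,r_x$ likewise, and set
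\begin{equation}\label{eq:A}
\mathbf A=\begin{pmatrix}c_*&c_2s_x/2&c_2r_x/2\\ c_2s_w/2&c_1&0\\ c_2r_w/2&0&0\end{pmatrix},
\qquad c_*=\frac{c_3s_ws_x}{6}.
\end{equation}
If $c_2=0$, the entries containing $c_2$ are read as $0$. Let $\sigma_1\ge\sigma_2\ge\sigma_3$ be the singular values of $\mathbf A$. Testing $\mathbf A$ on a unit vector orthogonal to $(1,0,0)$ and to the first row gives $\sigma_3\le|c_1|$.

\begin{theorem}\label{thm:main}
Assume $\Tp$ and $\Mf$. Then, in probability,
\[
\lambda_1\to\bar\rho(\sigma_1^2),\qquad \lambda_2\to\bar\rho(\sigma_2^2),\qquad \lambda_k\to\mathbf u_+\quad\text{for each fixed }k\ge3 .
\]
\end{theorem}

\begin{remark}
If $s_w=s_x=0$, the limits of the two largest eigenvalues are $\bar\rho(\theta_3(\E\w^4-1))$ and $\bar\rho(\theta_3(\E\x^4-1))$, in decreasing order. So each kurtosis is responsible for one possible outlier, as \cite{BP22} suggested.

If $c_2=0$, then $\lambda_1\to\bar\rho(c_*^2)$, and there is an outlier exactly when $|c_3s_ws_x|>6\sqrt{t_*}$. The absence of outliers for $\theta_3=0$ proved in \cite{BP22} therefore fails for skewed entries, even for $f=\tanh$. A deformation proportional to $c_3s_ws_x$ already appears, at the level of traffic distributions, in work of Dabo and Male \cite{DM}.
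\end{remark}

The two hypotheses cannot be weakened.

\begin{theorem}\label{thm:conv}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $p<2$, and $|f(y)|\to\infty$ as $y\to+\infty$ or as $y\to-\infty$;
\item[(b)] $p\ge2$, and $\liminf_{|y|\to\infty}|f(y)|/|y|^p>0$.
\end{itemize}
Then the following are equivalent:
\begin{enumerate}
\item $\lambda_1$ converges in probability to a finite constant;
\item $\P(\lambda_1\le C)\to1$ for some constant $C$;
\item $\Tp$ and $\Mf$ hold.
\end{enumerate}
\end{theorem}

\begin{remark}
The centered ReLU has $c_2\ne0$, so $\lambda_1$ converges to a constant if and only if $\E\w^4+\E\x^4<\infty$. For a polynomial of degree $p\ge2$, finite moments of order $\alpha=6p/(p+1)$ for both laws suffice. Tails of exact order $t^{-\alpha}$ do not suffice. Indeed, the largest entry of $W$ then has order $n^{2/\alpha}$, and the corresponding row of $X$ has an entry of order $n^{1/\alpha}$, so $\Tp$ fails. For bounded $f$, Theorem \ref{thm:main} applies but we do not prove a converse.
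\end{remark}

The last result describes the transition for power tails with different exponents.

\begin{theorem}\label{thm:heavy}
Let $f$ be a polynomial of degree $p\ge2$ with leading coefficient $a_p$. Suppose that $\P(|\w|>t)\sim C_wt^{-\alpha}$ and $\P(|\x|>t)\sim C_xt^{-\beta}$, where $4<\alpha<\beta$ and $C_w,C_x>0$. Put
\[
\zeta=2p\Big(\frac2\alpha+\frac1\beta\Big)-p-1 .
\]
If $\zeta<0$, Theorem \ref{thm:main} applies. If $\zeta\ge0$, which forces $\beta<2p$, let $\pi_1>\pi_2>\cdots$ be a Poisson process on $(0,\infty)$ whose mean number of points above $t$ is $\varkappa\,t^{-\alpha/2p}$, where
\[
\varkappa=\frac{C_w}{\psi}\Big(\frac{C_x}{\phi}\,\Gamma\big(1-\tfrac{\beta}{2p}\big)\Big)^{\alpha/\beta}(a_p^2\phi\psi)^{\alpha/2p}\,
\frac{\Gamma(1-\alpha/\beta)}{\Gamma(1-\alpha/2p)} .
\]
Then the following limits hold for finite-dimensional distributions.
\begin{enumerate}
\item If $\zeta=0$, then $(\lambda_k)_k\Rightarrow(\bar\rho(t_k))_k$, where $(t_k)$ is the decreasing rearrangement of $\sigma_1^2,\sigma_2^2,\pi_1,\pi_2,\dots$.
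\item If $\zeta>0$, then $(\psi n^{-\zeta}\lambda_k)_k\Rightarrow(\pi_k)_k$.
\end{enumerate}
\end{theorem}

The case $\beta<\alpha$ follows by transposing $Y$. Unlike \cite{BP22}, we do not compute high traces. The proof has three parts.

\paragraph{Truncation.} The large entries of $Y$ are dominated by $n$ rank-one blocks, one for each inner index $\ell$. These blocks overlap boundedly, and $\Tp$ says that each is negligible. The large entries of $W$ and $X$ then act only through the kernel
\begin{equation}\label{eq:J}
J(w,x)=\frac{c_2}2\Big(\frac{|w|^2+|x|^2}n-2\Big)+\frac{c_*}{\sqrt n},
\end{equation}
which has rank at most two.

\paragraph{Approximation in norm.} We regard $f(w\cdot x/\sqrt n)$ as the kernel of an integral operator. After truncation, it equals $c_1w\cdot x/\sqrt n+J(w,x)$ up to $o(n^{-1/2})$ in operator norm. A barrier argument transfers such bounds from a kernel to the sampled matrix without logarithmic loss. This allows us to approximate $f$ merely in Gaussian $L^2$.

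\paragraph{The multilinear model.} The approximating matrix is solved by two successive applications of the phase transition for spiked covariance matrices.

\section{Preliminary steps}\label{sec:pre}

We write w.h.p.\ for ``with probability tending to one'' and $\|Z\|_q$ for the $L^q$ norm. The notation $Z=O_*(a_n)$ means that $\|Z\|_q\le C_qa_n$ for every $q<\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm. For a function, $\|g\|_\BV$ is its supremum norm plus its total variation. For a kernel $K$, we denote by $K(W,X)$ the matrix $(K(w_i,x_j))_{ij}$.

Under $\Wf$, both $\w$ and $\x$ have finite moments of all orders less than $4$. They also satisfy
\begin{equation}\label{eq:mom}
\begin{gathered}
\E|\w|^r\one_{|\w|>t}\le Ct^{r-4}\ \ (r<4),\qquad \E\w^4\one_{|\w|\le t}\le C\log(2+t),\\
\E|\w|^r\one_{|\w|\le t}\le Ct^{r-4}\ \ (r>4).
\end{gathered}
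\end{equation}

\subsection{The tail conditions}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
(i) Let $h_x=\E\min(|\x|^{2p},\sqrt n)\ge c>0$. By Chebyshev's inequality, $V_1\ge mh_x/2$ w.h.p. The column containing the largest entry of $W$ is independent of $X$. Hence $\Tp$ gives $h_x\max|W_{i\ell}|^{2p}=o_\P(n^p)$. So there are deterministic $\e_n\to0$ with
\begin{equation}\label{eq:epsn}
h_x\e_n^{2p}\to0\qquad\text{and}\qquad\max_{i,\ell}|W_{i\ell}|\le\e_n\sqrt n\ \text{ w.h.p.}
\end{equation}
In particular $n^2\P(|\w|>\sqrt n)\to0$. The same holds with $W$ and $X$ exchanged, which gives $\Wf$.

Now assume $\Wf$, and let $U_\ell^*$ and $V_\ell^*$ be the largest terms of $U_\ell$ and $V_\ell$. For any $p>1$ and $\e>0$, w.h.p.
\begin{equation}\label{eq:Umax}
U_\ell\le C\big(U_\ell^*+n+n^{p/2+\e}\big)\quad\text{for all }\ell,
\end{equation}
and likewise for $V_\ell$. To see this, take $a=n^{1/4+\e/4p}$. A given column has $k$ entries exceeding $a$ in modulus with probability at most $(Cna^{-4})^k$. So w.h.p.\ every column has boundedly many such entries. By \eqref{eq:mom} and Bernstein's inequality, the other entries contribute at most $C(n+a^{2p}\log^2n)$ to each $U_\ell$. This proves \eqref{eq:Umax}.

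If $p<2$, we get $U_\ell V_\ell\le C(n+U_\ell^*)(n+V_\ell^*)$. Here $\max U_\ell^*$ and $\max V_\ell^*$ are $o_\P(n^p)$. A union bound gives $\max U_\ell^*V_\ell^*=O_\P(n^{6p/r})$ for every $r<4$. Since $3p/2<p+1$, condition $\Tp$ follows.

(ii) By (i) and symmetry, we may assume $p\ge2$ and $\alpha\le\beta$. We may also assume $\beta\le2p$, since otherwise $(\alpha,\beta)$ can be replaced by $(4,2p)$. Let $A_n$ be the average of the $|W_{i1}|^\alpha$ and $B_n$ that of the $|X_{1j}|^\beta$. Then $(U_1V_1)^{1/2p}\le(n_1A_n)^{1/\alpha}(mB_n)^{1/\beta}$. So $U_1V_1>\e n^{p+1}$ forces $A_n(1+B_n)\ge A_nB_n^{\alpha/\beta}\ge c_\e n$. The variables $A_n(1+B_n)$ are uniformly integrable, so this event has probability $o(1/n)$.
\end{proof}

\subsection{Truncating the activation function}

Choose $D\ge p$ such that the variation of $f$ on $[-t,t]$ is at most $Ct^D$ for $t\ge1$. Fix any $0<\delta\le1/(200D)$ and set
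\[
L=n^{1/2-\delta},\qquad T=n^{\delta/(16D)},\qquad f_n(y)=f(y)\chi(y/T).
\]
Here $\chi$ is smooth and $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$. Thus $\|f_n\|_\BV\le Cn^{\delta/16}$. Write $\xi_{i\ell j}=W_{i\ell}X_{\ell j}/\sqrt n$.

\begin{lemma}\label{lem:tail}
Assume $\Wf$. Then w.h.p.\ $|Y_{ij}-f_n(S_{ij})|\le C\max_\ell|\xi_{i\ell j}|^p$ for all $i,j$, and
\[
\|Y-f_n(S)\|\le C\sqrt{nQ_n}.
\]
\end{lemma}

\begin{proof}
For $r<4$ we have $\P(|\xi_{i\ell j}|>t)\le C_r(t\sqrt n)^{-r}$. Given $(i,j)$, the probability that three of the $|\xi_{i\ell j}|$ exceed $1$ is therefore $O(n^{-2.7})$. The sum $\sum_\ell\xi_{i\ell j}\one_{|\xi_{i\ell j}|\le1}$ has mean at most $1$ in modulus and variance at most $1$. By Bernstein's inequality, w.h.p.
\[
|S_{ij}|\le\log^2n+2\max_\ell|\xi_{i\ell j}|\quad\text{for all }i,j .
\]
Since $f=f_n$ on $[-T,T]$, we obtain $|Y_{ij}-f_n(S_{ij})|\le C\max_\ell B^\ell_{ij}$, where $B^\ell_{ij}=|\xi_{i\ell j}|^p\one_{|\xi_{i\ell j}|>T/3}$. This gives the first claim.

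Let $I_\ell$ and $I'_\ell$ be the sets of nonzero rows and columns of $B^\ell$. For fixed $i$, the events $\{i\in I_\ell\}$ are independent. Their probabilities sum to at most $C_rn^{2-r/2}T^{-r}$, which is at most $1/T$ for $r$ close to $4$ and $n$ large. Hence there is a constant $k_0$ such that w.h.p.\ each $i$ lies in at most $k_0$ of the sets $I_\ell$. The same is true of the sets $I'_\ell$. For unit vectors $u,v$, the Cauchy--Schwarz inequality gives
\[
\sum_\ell u^\top B^\ell v\le\max_\ell\|B^\ell\|\sum_\ell|u_{I_\ell}||v_{I'_\ell}|\le k_0\max_\ell\|B^\ell\| .
\]
Finally, $\|B^\ell\|_\HS^2\le n^{-p}U_\ell V_\ell\le nQ_n$.
\end{proof}

\subsection{Truncating the entries}

We use a crude Berry--Esseen bound which allows degenerate covariances.

\begin{lemma}\label{lem:clt}
Let $(Z_1,Z_2)$ be a sum of independent vectors $z_\ell\in\R^2$. Let $(\N_1,\N_2)$ be centered Gaussian with unit variances and any correlation. Suppose that the means and covariances of the two vectors differ by at most $\upsilon$, and that $\sum_\ell\E|z_\ell-\E z_\ell|^3\le\upsilon$. Then
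\[
|\E g_1(Z_1)g_2(Z_2)-\E g_1(\N_1)g_2(\N_2)|\le C\upsilon^{1/4}\|g_1\|_\BV\|g_2\|_\BV .
\]
\end{lemma}

\begin{proof}
We may assume $\upsilon\le1$. For a smooth test function $h$, Lindeberg's replacement and Gaussian interpolation bound the error by $C\upsilon\|h\|_{C^3}$. Approximate the indicator of a product of two half-lines from above and below at scale $\upsilon^{1/4}$. The Gaussian marginals have bounded densities, so the error for this indicator is at most $C\upsilon^{1/4}$. Each $g_i$ is a constant plus a signed mixture of indicators of half-lines, with total weight at most $C\|g_i\|_\BV$.
\end{proof}

Let $W',X',\w',\x'$ be obtained by setting to zero the entries of modulus larger than $L$. Define the kernel
\[
F(w,x)=f_n(w\cdot x/\sqrt n)-J(w,x).
\]
The constant $c_*$ in $J$ always refers to the original laws.

\begin{lemma}\label{lem:entries}
Under $\Tp$, we have $\|F(W,X)-F(W',X')\|=o_\P(\sqrt n)$.
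\end{lemma}

\begin{proof}
We first replace $W$ by $W'$. We have $\P(|\w|>L)\le Cn^{-2+4\delta}$. So w.h.p.\ $W-W'$ has at most $n^{5\delta}$ nonzero entries, no two of them share a row or a column, and \eqref{eq:epsn} holds. Condition on such a value of $W-W'$. Write its nonzero entries as $W_{i\ell_i}=\tau_i\sqrt n$ for $i\in I$, so that $n^{-\delta}<|\tau_i|\le\e_n$. With $S'=W'X/\sqrt n$, the matrix $\Delta=F(W,X)-F(W',X)$ is supported on the rows in $I$, and
\[
\Delta_{ij}=\Phi_i(S'_{ij},X_{\ell_ij}),\qquad \Phi_i(y,x)=f_n(y+\tau_ix)-f_n(y)-c_2\tau_i^2/2 .
\]
Given $W$, the columns of $\Delta$ are i.i.d., with entries bounded by $Cn^{\delta/16}$. By a variance computation, $\frac1m\Delta\Delta^\top$ is within $o_\P(1)$ of $(\E[\Delta_{i1}\Delta_{i'1}\mid W])_{i,i'}$ in Hilbert--Schmidt norm.

For $i,i'\in I$, condition also on $W$, $X_{\ell_i1}$ and $X_{\ell_{i'}1}$. Apply Lemma \ref{lem:clt} to $(S'_{i1},S'_{i'1})$, with correlation $\one_{i=i'}$. Given $W-W'$, the remaining entries of $W$ are i.i.d.\ with the law of $\w$ conditioned on $|\w|\le L$. By \eqref{eq:mom}, the parameter $\upsilon$ therefore has conditional mean $O(n^{-1/3})$. The errors, summed over $i$ and $i'$, have mean $O(n^{10\delta+\delta/8-1/12})=o(1)$. Let $\hat\Delta_i=\Phi_i(\N_i,X_{\ell_i1})$, with independent standard Gaussians $\N_i$. The $\hat\Delta_i$ are independent, so
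\begin{equation}\label{eq:Delta}
\frac1m\|\Delta\|^2\le\max_{i\in I}\E\hat\Delta_i^2+\sum_{i\in I}(\E\hat\Delta_i)^2+o_\P(1),
\end{equation}
where the expectations are taken at fixed $\tau_i$.

We have $|f_n(y+u)|\le C(1+|y|)^p(1+\min(|u|,T))^p$. Since $(T/|\tau_i|)^{2p}\le\sqrt n$,
\begin{equation}\label{eq:hx}
\E\min(|\tau_i\x|,T)^{2p}\le h_x|\tau_i|^{2p}\le h_x\e_n^{2p}\to0 .
\end{equation}
This controls the part of $\E\hat\Delta_i^2$ where $|\tau_iX_{\ell_i1}|>1$. The other part tends to zero uniformly by dominated convergence, because $\E(f(\N+u)-f(\N))^2$ is bounded on $[-1,1]$ and vanishes as $u\to0$. So the first term in \eqref{eq:Delta} tends to zero.

For the second term, $u\mapsto\E f(\N+u)$ is smooth, with derivatives $c_k$ at $0$. Hence for all $u$,
\[
\big|\E f_n(\N+u)-c_1u-c_2u^2/2\big|\le C|u|^3+C\min(|u|,T)^p\one_{|u|>1}+C/n .
\]
Take $u=\tau_i\x$, and use Cauchy--Schwarz with \eqref{eq:hx} and $\P(|\tau_i\x|>1)\le C\tau_i^4$. This gives
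\begin{equation}\label{eq:meanDelta}
(\E\hat\Delta_i)^2\le C\big(\tau_i^6+h_x|\tau_i|^{2p+4}+1/n\big).
\end{equation}
By \eqref{eq:mom}, for $r>4$ the sum $\sum_{i,\ell}|W_{i\ell}/\sqrt n|^r\one_{|W_{i\ell}|\le\e_n\sqrt n}$ has mean at most $C\e_n^{r-4}$. So the second term in \eqref{eq:Delta} is $O_\P(\e_n^2+h_x\e_n^{2p}+n^{5\delta-1})=o_\P(1)$.

To pass from $(W',X)$ to $(W',X')$, transpose the argument, with $\w'$ in the role of $\x$. The first two moments of $\w'$ differ from $0$ and $1$ by $O(n^{-1+2\delta})$. This error is absorbed in the bound on $\upsilon$ and in the term $1/n$ of \eqref{eq:meanDelta}.
\end{proof}

\subsection{Reminders on sample covariance matrices}

Consider a random vector $g$ whose dimension is of order $n$. We say that $g$ is \emph{concentrated} if $\|\E gg^\top\|\le C$, if $|g|\le n^C$ almost surely, and if for all $q$, all $\e>0$ and all deterministic matrices $A$,
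\[
\|g^\top Ag-\E g^\top Ag\|_q\le C_{q,\e}n^\e\|A\|_\HS .
\]
Applying this to $A^\top A$ gives $|Ag|=O_*(n^\e\|A\|_\HS)$. Consequently, concentration is preserved on adding a polynomially bounded vector of norm $O_*(1)$, which may depend on $g$. It also follows that $g^\top Ag'=O_*(n^\e\|A\|_\HS)$ for an independent copy $g'$.

For $y>0$ and a compactly supported probability measure $\nu\ne\delta_0$ on $[0,\infty)$, put
\[
\Psi_{y,\nu}(t)=t+yt\int\frac{x}{t-x}\,d\nu(x).
\]
Let $\underline\mu_{y,\nu}$ be the companion Marchenko--Pastur law. Its Stieltjes transform $\underline m$ solves $\Psi_{y,\nu}(-1/\underline m(z))=z$. By \cite{SC}, a real $z\ne0$ lies outside its support exactly when this equation has a real solution $\underline m$ with $t=-1/\underline m\notin\operatorname{supp}\nu$ and $\Psi_{y,\nu}'(t)>0$, and then $\underline m(z)=-1/t$.

Let $g_1,\dots,g_N\in\R^{N'}$ be i.i.d.\ and concentrated, with $N'/N\to y\in(0,\infty)$. Put $\Sigma=\E g_1g_1^\top$ and $\widehat\Sigma=\frac1N\sum_ig_ig_i^\top$. Assume that the e.e.d.\ $\nu_N$ of $\Sigma$ tends to $\nu\neq\delta_0$. Write $\underline\mu_N$ and $\underline m_N$ for the objects attached to $(N'/N,\nu_N)$, and let $\mathcal S_N=\operatorname{supp}\underline\mu_N\cup\{0\}$.

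\begin{theorem}[\cite{WWF,FMPW}]\label{thm:WWF}
The e.e.d.\ of the Gram matrix $\frac1N(g_i\cdot g_{i'})_{i,i'}$ tends in probability to $\underline\mu_{y,\nu}$. For each $\e>0$, w.h.p.\ every eigenvalue of $\widehat\Sigma$ is within $\e$ of $\mathcal S_N$. If a fixed $z$ stays at distance at least $\e$ from $\mathcal S_N$, then for deterministic unit vectors $u,v$,
\[
u^\top(z-\widehat\Sigma)^{-1}v-u^\top\big(z+z\,\underline m_N(z)\Sigma\big)^{-1}v\to0\quad\text{in probability.}
\]
\end{theorem}

This is contained in \cite[Theorems 9 and 10]{WWF}. The a priori bound on $\|\widehat\Sigma\|$ assumed there is supplied by \cite[Lemma 3.8]{FMPW}; see also \cite[Theorem 2.10]{FMPW}. Those results are stated for centered vectors. One reduces to that case by multiplying each $g_i$ by an independent random sign, which does not change $\widehat\Sigma$.

We need the following form of the phase transition for spiked models \cite{BBP,BY,WWF}. We include the proof because our spikes may coincide.

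\begin{lemma}\label{lem:bbp}
Let $\Lambda_+=\max\operatorname{supp}\nu$. Suppose that $\lambda_k(\Sigma)\to\Lambda_k$ for each $k$, with $\Lambda_k=\Lambda_+$ for $k\ge3$. Suppose that $\Psi=\Psi_{y,\nu}$, which is strictly convex on $(\Lambda_+,\infty)$, attains its minimum there at a point $\Lambda_*$. Then $\Psi(\Lambda_*)$ is the right edge of $\underline\mu_{y,\nu}$, and $\lambda_k(\widehat\Sigma)\to\Psi(\max(\Lambda_k,\Lambda_*))$ in probability for each $k$.
\end{lemma}

\begin{proof}
The statement on the edge follows from \cite{SC}. It gives $\lambda_k(\widehat\Sigma)\ge\Psi(\Lambda_*)-o_\P(1)$. Work in an eigenbasis of $\Sigma$, and let $\widehat\Sigma'$ be the minor obtained by deleting the two top directions. Theorem \ref{thm:WWF} and the description of the support, applied to this minor, give $\|\widehat\Sigma'\|\le\Psi(\Lambda_*)+o_\P(1)$.

Take $t>\Lambda_*$ different from $\Lambda_1$ and $\Lambda_2$, and set $z=\Psi(t)$. Near $t$, the function $\Psi_{N'/N,\nu_N}$ converges to $\Psi$ together with its derivative. So $z$ stays away from $\mathcal S_N$, and $\underline m_N(z)\to-1/t$. The upper $2\times2$ block of $(z-\widehat\Sigma)^{-1}$ therefore tends to the diagonal matrix with entries $z^{-1}(1-\Lambda_k/t)^{-1}$. This block is the inverse of the Schur complement of the positive matrix $z-\widehat\Sigma'$. By additivity of inertia, w.h.p.\ $\widehat\Sigma$ has exactly $\#\{k:\Lambda_k>t\}$ eigenvalues above $z$.
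\end{proof}

\section{Behavior of the largest eigenvalues for a multilinear model}\label{sec:multi}

In this section $\w$ and $\x$ are bounded. Let $e_k$ be the $k$-th elementary symmetric polynomial and $\odot$ the entrywise product. To a polynomial $P=\sum_{k=1}^db_kH_k/k!$ with $b_1\ne0$ we associate the kernel
\begin{equation}\label{eq:G}
G(w,x)=\sum_{k=1}^db_k\,e_k(w\odot x/\sqrt n).
\end{equation}
By Newton's identities, $e_k(u)$ is a fixed polynomial in the power sums $\mathsf p_r=\sum_\ell u_\ell^r$. It reduces to $H_k(\mathsf p_1)/k!$ when $\mathsf p_2=1$ and $\mathsf p_r=0$ for $r\ge3$. For $u=w\odot x/\sqrt n$, we have $\mathsf p_1=O_*(1)$, $\mathsf p_2=1+O_*(n^{-1/2})$ and $\mathsf p_r=O(n^{-1/2})$ for $r\ge3$. Hence
\begin{equation}\label{eq:newton}
e_k(w\odot x/\sqrt n)=O_*(1),\qquad G(w,x)=P(w\cdot x/\sqrt n)+O_*(n^{-1/2}).
\end{equation}
The first bound also holds conditionally on $x$, uniformly in $x$.

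Let $\tilde Y=G(W,X)+J(W,X)$ and $\tilde M=\frac1m\tilde Y\tilde Y^\top$. In this section the constants $c_2$ and $c_*$ in \eqref{eq:J} are arbitrary. We define $\rho$ and $\mathbf A$ by \eqref{eq:rho} and \eqref{eq:A}, with $c_1=b_1$, $\theta_2=b_1^2$ and $\theta_1=\sum_kb_k^2/k!$.

\begin{proposition}\label{prop:multi}
The conclusion of Theorem \ref{thm:main} holds for $\tilde M$. Its e.e.d.\ converges to a measure $\tilde\mu$ with right edge $\rho(t_*)$, and
\begin{equation}\label{eq:stj}
\int\frac{\rho(t)}{\rho(t)-x}\,d\tilde\mu(x)=1+\psi\,\g(t)\qquad(t>t_*).
\end{equation}
\end{proposition}

\begin{proof}
Given $X$, the rows of $\tilde Y$ are i.i.d. Let $\Sigma\in\R^{m\times m}$ be their second moment matrix.

\emph{Step 1: the form of $\Sigma$.} Let $\mathbf e=(1,\dots,1)/\sqrt n$. We can write
\[
(|w|^2-n)/\sqrt n=s_w\,\mathbf e\cdot w+r_w\,\mathsf h(w),
\]
where $1,w_1,\dots,w_n,\mathsf h(w)$ are orthonormal in $L^2$. If $r_w=0$, we take for $\mathsf h(w)$ an independent random sign. The same decomposition holds for $x$. In this orthonormal system, the function $w\mapsto b_1w\cdot x+\sqrt nJ(w,x)$ has coordinates
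\[
\mathsf g(x)=\Big(c_*+\frac{c_2}2\,\frac{|x|^2-n}{\sqrt n},\ \ b_1x+\frac{c_2s_w}2\,\mathbf e,\ \ \frac{c_2r_w}2\Big)\in\R^{n+2}.
\]
The terms of \eqref{eq:G} with $k\ge2$ are orthogonal to this function and to each other. Therefore
\[
\Sigma_{jj'}=\frac1n\,\mathsf g(x_j)\cdot\mathsf g(x_{j'})+\sum_{k\ge2}b_k^2\,E^{(k)}_{jj'},\qquad E^{(k)}_{jj'}=e_k(x_j\odot x_{j'}/n).
\]
Fix $k\ge2$ and write $E=E^{(k)}$. Newton's identities give $\max_j|E_{jj}-1/k!|=o_\P(1)$. By \eqref{eq:newton}, $\E E_{12}^4\le Cn^{-2k}$. Orthonormality of multilinear monomials gives $\E E_{12}E_{23}E_{34}E_{41}=\binom nkn^{-4k}$. So the fourth power of the off-diagonal part of $E$ has expected trace $O(1/n)$. We conclude that, in operator norm,
\begin{equation}\label{eq:Sigma}
\Sigma=(\theta_1-\theta_2)I+\frac1n\big(\mathsf g(x_j)\cdot\mathsf g(x_{j'})\big)_{j,j'}+o_\P(1).
\end{equation}

\emph{Step 2: the spectrum of $\Sigma$.} Up to a rotation, $\mathsf g(x)$ consists of $\mathbf A\,(1,\mathbf e\cdot x,\mathsf h(x))^\top$ and of $b_1$ times the projection of $x$ on $\mathbf e^\perp$. So $\E\mathsf g\mathsf g^\top$ has eigenvalues $\sigma_1^2,\sigma_2^2,\sigma_3^2$, together with $\theta_2\ge\sigma_3^2$ of multiplicity $n-1$. The vector $\mathsf g(x)$ is concentrated, by the Hanson--Wright inequality and because it differs from $(0,b_1x,0)$ by a vector of norm $O_*(1)$.

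Apply Lemma \ref{lem:bbp} with $N=m$, $y=\phi$ and $\nu=\delta_{\theta_2}$. The function is $t+\phi t\theta_2/(t-\theta_2)$, with minimizer $t_c=\theta_2(1+\sqrt\phi)$. In view of \eqref{eq:Sigma}, we obtain
\[
\lambda_k(\Sigma)\to\Lambda(\max(\sigma_k^2,t_c))\quad(k\le2),\qquad\lambda_k(\Sigma)\to\Lambda(t_c)\quad(k\ge3),
\]
where $\Lambda(t)=t(\phi^{-1}+\g(t))$. Moreover, the e.e.d.\ of $\Sigma$ tends to a measure $\nu$ with right edge $\Lambda(t_c)$, and
\begin{equation}\label{eq:nu}
\int\frac{d\nu(x)}{\Lambda(t)-x}=\frac\phi t\qquad(t>t_c).
\end{equation}

\emph{Step 3: the rows are concentrated.} W.h.p.\ we have $\|X\|\le C\sqrt n$, $\|\Sigma\|\le C$ and $\sum_j(|x_j|^2/n-1)^2\le C$. Fix such an $X$. A row of $J(W,X)$ then has norm $O_*(1)$. So it suffices to treat $g(w)=(G(w,x_j))_{j\le m}$, which is centered and affine in each $w_\ell$.

Let $\mathcal D$ be the Jacobian matrix of $g$. We have $\partial_\ell e_k(u)=\sum_{r<k}(-u_\ell)^re_{k-1-r}(u)$. Hence $\mathcal D$ is a fixed linear combination of matrices
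\[
\operatorname{diag}\big(e_{k-1-r}(w\odot x_j/\sqrt n)\big)_j\ \big(X^\top/\sqrt n\big)^{\odot(r+1)}\ \operatorname{diag}(w_\ell^r)_\ell .
\]
The middle factor has bounded norm; for $r\ge1$ even its Hilbert--Schmidt norm is bounded. By \eqref{eq:newton}, $\|\mathcal D\|=O_*(n^\e)$ for every $\e>0$.

We use the $L^q$ Efron--Stein inequality \cite{BBLM}: for $q\ge2$,
\[
\|Z-\E Z\|_q\le C_q\Big\|\Big(\sum_\ell(Z-Z^{(\ell)})^2\Big)^{1/2}\Big\|_q,
\]
where $Z^{(\ell)}$ is obtained by resampling $w_\ell$. For $Z=v\cdot g$ it gives $v\cdot g=O_*(n^\e|v|)$. By Minkowski's inequality, $|Ag|=O_*(n^\e\|A\|_\HS)$. For $Z=g^\top Ag$ with $A$ symmetric, the fact that $g$ is affine in $w_\ell$ gives
\[
\sum_\ell(Z-Z^{(\ell)})^2\le C|\mathcal D^\top Ag|^2+C\|\mathcal D^\top A\mathcal D\|_\HS^2=O_*(n^{4\e}\|A\|_\HS^2).
\]
This is the required bound.

\emph{Step 4: conclusion.} Passing to subsequences, we may assume that the limits of Step 2 hold almost surely. Apply Lemma \ref{lem:bbp} to the rows conditionally on $X$, with $N=n_1$ and $y=1/\gamma$. The matrix $\tilde M$ is $n_1/m$ times their Gram matrix. By \eqref{eq:nu}, for $t>t_c$,
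\[
\gamma\,\Psi_{1/\gamma,\nu}(\Lambda(t))=\Lambda(t)\big(\gamma-1+\phi\Lambda(t)/t\big)=\Lambda(t)\big(\gamma+\phi\,\g(t)\big)=\rho(t).
\]
Since $\Lambda'(t_c)=0$ and $\g'<0$, we have $\rho'(t_c)<0$, that is, $t_*>t_c$. So the minimizer in Lemma \ref{lem:bbp} is $\Lambda(t_*)$, and the limits of the eigenvalues follow. Finally, $\int(\rho(t)-x)^{-1}d\tilde\mu=1/(\gamma\Lambda(t))$, which is \eqref{eq:stj}.
\end{proof}

Theorem \ref{thm:heavy} requires sparse perturbations of $\tilde Y$. We follow the finite-rank method of Benaych-Georges and Nadakuditi \cite{BGN}.

\begin{lemma}\label{lem:sparse}
Let $\Xi$ be a deterministic $n_1\times m$ matrix of rank $r$ with boundedly many nonzero entries. Suppose that the nonzero singular values $\vartheta_k$ of $\Xi/\sqrt m$ satisfy $\psi\vartheta_k^2\to q_k\in(0,\infty)$. Let $(t_k)$ be the decreasing rearrangement of $\sigma_1^2,\sigma_2^2,q_1,\dots,q_r,0,0,\dots$. Then the $k$-th eigenvalue of $\frac1m(\tilde Y+\Xi)(\tilde Y+\Xi)^\top$ tends to $\bar\rho(t_k)$ in probability.
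\end{lemma}

\begin{proof}
Let $\mathcal H$ be the symmetric matrix with off-diagonal blocks $\tilde Y/\sqrt m$ and $\tilde Y^\top/\sqrt m$, and let $\mathcal G(z)=(z-\mathcal H)^{-1}$. First take $z\notin\R$. The law of $\tilde Y$ is invariant under permutations of the rows and of the columns. Since $\sum_b|\mathcal G_{ab}|^2\le C$, this gives $\E|\mathcal G_{ab}|^2\le C/n$ for $a\ne b$.

For a row index $i$, use the Schur complement formula and Step 3 above. Removing a row changes the lower diagonal block $\mathcal G_{\rm col}$ by a bounded matrix of rank one. Thus $1/\mathcal G_{ii}=z-\frac1m\Tr\Sigma\mathcal G_{\rm col}+o_\P(1)$, uniformly in $i$. So each $\mathcal G_{ii}$ is within $o_\P(1)$ of the average over row indices. Exchanging $W$ and $X$ gives the same for column indices.

Now let $t>t_*$ differ from all the $t_k$, and put $z=\sqrt{\rho(t)}$. By Proposition \ref{prop:multi}, w.h.p.\ $z$ stays at a positive distance from the spectrum of $\mathcal H$. The statements above extend to this $z$ by Lipschitz continuity. By \eqref{eq:stj}, and because $\tilde Y\tilde Y^\top$ and $\tilde Y^\top\tilde Y$ have the same nonzero eigenvalues, the two averages tend to
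\[
d_1=(1+\psi\g(t))/z,\qquad d_2=(1+\phi\g(t))/z .
\]
Note that $d_1d_2=\psi/t$.

The symmetrization of $\Xi/\sqrt m$ is $\mathcal V\Theta\mathcal V^\top$. Here the $2r$ columns of $\mathcal V$ are the left and right singular vectors, which have bounded supports, and $\Theta=\bigoplus_k\left(\begin{smallmatrix}0&\vartheta_k\\ \vartheta_k&0\end{smallmatrix}\right)$. Let $n_-$ count negative eigenvalues. Computing the inertia of $\left(\begin{smallmatrix}z-\mathcal H&\mathcal V\\ \mathcal V^\top&\Theta^{-1}\end{smallmatrix}\right)$ in two ways gives
\[
n_-(z-\mathcal H-\mathcal V\Theta\mathcal V^\top)+r=n_-(z-\mathcal H)+n_-(\Theta^{-1}-\mathcal V^\top\mathcal G\mathcal V).
\]
Up to $o_\P(1)$, the last matrix is block diagonal with blocks $\left(\begin{smallmatrix}-d_1&1/\vartheta_k\\ 1/\vartheta_k&-d_2\end{smallmatrix}\right)$. Such a block has two negative eigenvalues if $q_k>t$, and one if $q_k<t$. So w.h.p.\ exactly $\#\{k:t_k>t\}$ eigenvalues exceed $\rho(t)$. The lower bound $\rho(t_*)$ follows from interlacing.
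\end{proof}

\section{Operator norm estimates when the entries are truncated}\label{sec:norm}

This section assumes only $\Wf$. Given $R>0$, replace each entry of $W$ of modulus larger than $R$ by an independent copy of $\w$ conditioned on $|\w|\le R$. Then center and normalize the entries, and call the result $\tilde W$. Its entries are i.i.d.\ and bounded, and $\tilde W$ is independent of $(W_{i\ell}\one_{|W_{i\ell}|>R})$. As $R\to\infty$, we have $\tilde W_{11}\to W_{11}$ in every $L^r$, $r<\infty$, that contains $\w$. Define $\tilde X$ in the same way.

\begin{proposition}\label{prop:approx}
Let $\e>0$. Let $P$ and $G$ be as in \eqref{eq:G}, with $\|f(\N)-P(\N)\|_2\le\e$. For every sufficiently large $R$, w.h.p.
\[
\|F(W',X')-G(\tilde W,\tilde X)\|\le C\e\sqrt n,
\]
where $C$ depends only on $\phi$ and $\psi$.
\end{proposition}

For a kernel $K(w,x)$ evaluated at independent random elements, write
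\[
\|K\|_\op=\sup\big\{|\E\,u(w)K(w,x)v(x)|:\ \|u\|_2=\|v\|_2=1\big\}.
\]
We have $\|K\|_\op\le\|K\|_2$. Also, $|K|\le K'$ implies $\|K\|_\op\le\|K'\|_\op$.

\subsection{An Edgeworth expansion in operator norm}

In this subsection $w$ is a row of $W'$, $x$ is a column of $X'$, and $S=w\cdot x/\sqrt n$.

\begin{lemma}\label{lem:edge}
We have $\|f_n(S)-c_1S-J\|_\op=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
The proof is an operator version of Esseen's smoothing argument. For a function $g$, let $c_k(g)=\E g(\N)H_k(\N)$ and
\[
\mathcal Lg=c_0(g)+c_1(g)S+\frac{c_2(g)}2\Big(\frac{|w|^2+|x|^2}n-2\Big)+\frac{c_3(g)s_ws_x}{6\sqrt n}.
\]
Put $\omega(y)=(1+|y|)^{-D-1}$. The four kernels above are bounded in $L^2$, so $\|\mathcal Lg\|_\op\le C\int\omega|g|$. Since $c_k(f_n)=c_k+O(1/n)$, it suffices to show that $\|f_n(S)-\mathcal Lf_n\|_\op=o(n^{-1/2})$.

\emph{Step 1: low frequencies.} Let $|t|\le\log n$ and $u=t/\sqrt n$. The kernel $e^{itS}$ is the $n$-th tensor power of $k=e^{iu\w'\x'}$. Write the Hoeffding decomposition
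\[
k=k_0+k_1(\w')+k_2(\x')+k_3(\w',\x'),
\]
where $k_0=\E k$ and each other term is centered in each of its variables. Taylor's formula and \eqref{eq:mom} give
\begin{gather*}
k_0=1-\frac{u^2}2+\frac{(iu)^3s_ws_x}6+O(n^{-2+3\delta}),\qquad
\Big\|k_1+\frac{u^2}2(\w'^2-\E\w'^2)\Big\|_2\le n^{-1-\delta+o(1)},\\
\|k_3-iu(\w'-\E\w')(\x'-\E\x')\|_2\le n^{-1+o(1)},
\end{gather*}
and the analogous bound for $k_2$. The bound on $k_1$ uses $\|\w'^3\|_2\le CL$.

Expand the tensor power. Let $E_{abc}$ be the sum of the terms with $a$ factors $k_1$, $b$ factors $k_2$ and $c$ factors $k_3$. Consider the term in which these factors occupy the index sets $I_1,I_2,I_3$. It maps the Hoeffding component of $L^2(x)$ indexed by $I_2\cup I_3$ to the component of $L^2(w)$ indexed by $I_1\cup I_3$, and it kills the other components. A given component of $L^2(w)$ is involved in at most $2^{a+c}n^b$ terms, and one of $L^2(x)$ in at most $2^{b+c}n^a$. Since $|k_0|\le1$, Schur's test gives
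\[
\|E_{abc}\|_\op\le\big(\sqrt{2n}\|k_1\|_2\big)^a\big(\sqrt{2n}\|k_2\|_2\big)^b\big(2\|k_3\|_2\big)^c\le\big(n^{-1/2+o(1)}\big)^{a+b+c}.
\]
So the terms with $a+b+c\ge2$ contribute $n^{-1+o(1)}$ in total. What remains is
\[
k_0^n+k_0^{n-1}\sum_\ell\big(k_1(w_\ell)+k_2(x_\ell)+k_3(w_\ell,x_\ell)\big).
\]
Here $k_0^n=e^{-t^2/2}\big(1+(it)^3s_ws_x/(6\sqrt n)\big)+O(n^{-1+3\delta})$. On summing over $\ell$, the $L^2$ errors in $k_1$ and $k_2$ are multiplied by $\sqrt n$. The errors in $k_3$ form an orthogonal direct sum of operators, so their norm does not grow. Removing the centerings costs $n^{-1+2\delta+o(1)}$. As $c_k(e^{it\cdot})=(it)^ke^{-t^2/2}$, we obtain
\[
\|e^{itS}-\mathcal Le^{it\cdot}\|_\op\le n^{-1/2-\delta+o(1)}\qquad(|t|\le\log n).
\]

\emph{Step 2: high frequencies.} For every $u$,
\[
\|k\|_\op^4\le\Tr(k^*k)^2=\E\cos\big(u(W'_{11}-W'_{12})(X'_{11}-X'_{12})\big).
\]
There are $\Omega,c>0$ such that the right side is at most $1-cu^2$ for $|u|\le\Omega$ and $n$ large. In the non-lattice case this holds for every fixed $\Omega$, with $c$ depending on $\Omega$. Hence $\|e^{itS}\|_\op=\|k\|_\op^n\le e^{-ct^2/4}$ for $|t|\le\Omega\sqrt n$. Combine this with Step 1 and Fourier inversion. For $n$ large,
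\begin{equation}\label{eq:band}
\|h(S)-\mathcal Lh\|_\op\le n^{-1/2-\delta/2}\int|h|
\end{equation}
for every continuous integrable $h$ whose Fourier transform is supported in $[-\Omega\sqrt n,\Omega\sqrt n]$.

\emph{Step 3: smoothing.} Fix an even Schwartz probability density $\varphi$ which is positive on $[-1,1]$ and whose Fourier transform is supported in $[-1,1]$. Let $\eta=1/(\Omega\sqrt n)$ and $\varphi_\eta=\eta^{-1}\varphi(\cdot/\eta)$. We have $\int|f_n|\le Cn^{\delta/8}$, so \eqref{eq:band} gives an error $o(n^{-1/2})$ for $f_n*\varphi_\eta$.

It remains to treat $r=f_n-f_n*\varphi_\eta$. The constants below do not depend on $\Omega$. The indicator of $[l\eta,(l+1)\eta]$ is at most $C\eta\,\varphi_\eta(\cdot-l\eta)$. So by \eqref{eq:band},
\[
\|\one_{S\in[l\eta,(l+1)\eta]}\|_\op\le C\eta\,\big(\omega(l\eta)+n^{-1/2}\big)\qquad(l\in\mathbb Z).
\]
Let $|dr|$ be the variation measure of $r$, in which both the left and the right jump at a point are counted. On each of these intervals, $\sup|r|$ is at most the mean of $|r|$ plus the mass of $|dr|$. Summing over $l$ yields
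\[
\|r(S)\|_\op+\|\mathcal Lr\|_\op\le CN_\omega(r)+Cn^{-1/2}N_1(r),\qquad N_\omega(r):=\int\omega|r|\,dy+\eta\int\omega\,|dr| ,
\]
where $N_1$ is defined with weight $1$. Since $\omega(y+z)\le\omega(y)(1+|z|)^{D+1}$, every $g$ of bounded variation satisfies
\begin{equation}\label{eq:moll}
N_\omega(g-g*\varphi_\eta)\le C\eta\int\omega\,|dg|,
\end{equation}
and likewise for $N_1$. Thus $n^{-1/2}N_1(r)=o(n^{-1/2})$. Also $\int\omega|df|<\infty$ and $\int\omega|d(f-f_n)|\to0$, so $N_\omega(r)\le C/(\Omega\sqrt n)$. In the non-lattice case we conclude by letting $\Omega\to\infty$.

If $f$ is locally absolutely continuous, keep $\Omega$ fixed. Given $\e'>0$, choose $g$ with $g'\in C_c^\infty$ and $\int\omega|f'-g'|\le\e'$. As $\varphi$ is even, $N_\omega(g-g*\varphi_\eta)=O(\eta^2)$. Applying \eqref{eq:moll} to $f_n-g$ gives $N_\omega(r)\le(C\e'+o(1))\eta$. Hence $N_\omega(r)=o(n^{-1/2})$.
\end{proof}

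\subsection{From a kernel to the sampled matrix}

The matrix Chernoff inequality would give the next lemma with an extra factor $\log N$, which we cannot afford. We use the barrier method of \cite{BSS}, which was adapted to random vectors in \cite{SV,CT}. A correction keeps the resolvent bounded at each step. The sum of the corrections is then controlled by the trace exponential argument of \cite{AW}.

\begin{lemma}\label{lem:gram}
Fix $a>0$ and an even integer $q$. Let $y_1,\dots,y_N$ be i.i.d.\ in a real separable Hilbert space, with a law that may depend on $N$. Suppose that
\[
\P(|y_1|>a)=o(1/N),\qquad\|\E y_1y_1^\top\|\le a^2/N,\qquad\E\langle y_1,y_2\rangle^q\le N^{-13}.
\]
Then $\|\sum_ky_ky_k^\top\|\le12a^2$ w.h.p.
\end{lemma}

\begin{proof}
Replace $y_k$ by $a^{-1}y_k\one_{|y_k|\le a}$. We may then assume $a=1$, $|y_k|\le1$ and $\E\langle y_1,y_2\rangle^q\le N^{-12}$. For a unit vector $v$,
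\[
\E\langle v,y_1\rangle^q\le|\E y_1^{\otimes q}|=\big(\E\langle y_1,y_2\rangle^q\big)^{1/2}\le N^{-6}.
\]
Consequently
\begin{equation}\label{eq:deloc}
\P\big(|\langle v,y_1\rangle|>N^{-3/q}\big)\le N^{-3}.
\end{equation}

Let $\eta=(\log N)^{-2}$ and $A_0=4I$. Define recursively
\[
B_k=A_{k-1}+\tfrac2NI,\qquad R_k=B_k^{-1},\qquad z_k=\eta R_ky_k .
\]
If $\langle y_k,R_ky_k\rangle\le\frac12$, call step $k$ \emph{good} and put $A_k=B_k-y_ky_k^\top+2z_kz_k^\top$. Otherwise put $A_k=B_k$ and reset $z_k=0$.

We claim that $A_k\ge\eta I$ for all $k$. By induction $B_k\ge\eta I$, so only good steps need checking. We have $y_k=(B_k-\eta)R_ky_k+z_k$, and $\langle R_ky_k,(B_k-\eta)R_ky_k\rangle\le\frac12$ at a good step. The Cauchy--Schwarz inequality gives, for every $v$,
\[
\langle v,y_k\rangle^2\le\langle v,(B_k-\eta)v\rangle+2\langle v,z_k\rangle^2,
\]
which proves the claim.

Next we show that w.h.p.\ all steps are good. The Sherman--Morrison formula gives $A_k^{-1}\le R_k+2R_ky_ky_k^\top R_k$. We also have $R_k\le A_{k-1}^{-1}-\frac2NR_k^2$. So for fixed $v$ with $|v|\le1$,
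\[
\langle v,A_k^{-1}v\rangle\le\frac14+2\sum_{i\le k}\Big(\langle R_iv,y_i\rangle^2-\frac{|R_iv|^2}N\Big).
\]
Given the past, $\langle R_iv,y_i\rangle^2$ has mean at most $|R_iv|^2/N\le\eta^{-2}/N$. By \eqref{eq:deloc}, it exceeds $\eta^{-2}N^{-6/q}$ with probability at most $N^{-3}$. Truncate at this level and apply Freedman's martingale inequality; the predictable variance is at most $\eta^{-4}N^{-6/q}$. We get $\langle v,A_k^{-1}v\rangle\le\frac12$ with probability at least $1-2N^{-2}$. Now take $v=y_{k+1}$, which is independent of $A_k$, and use $R_{k+1}\le A_k^{-1}$. A union bound over $k$ shows that w.h.p.\ all steps are good. On this event, $A_N\ge0$ reads
\[
\sum_ky_ky_k^\top\le6I+2\sum_kz_kz_k^\top .
\]

Finally, $|z_k|^2\le\eta/2$, and the conditional mean of $z_kz_k^\top$ given the past is at most $I/N$. Let $Z_k=\eta^{-1}\sum_{i\le k}z_iz_i^\top$ and $\Phi_k=\Tr(e^{Z_k}-I)$. Use the Golden--Thompson inequality in the span of $z_1,\dots,z_k$, together with $e^s\le1+2s$ on $[0,\frac12]$. This gives
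\[
\Phi_k\le\Phi_{k-1}+\frac2\eta\langle z_k,(e^{Z_{k-1}}-I)z_k\rangle+1 .
\]
Hence $\E\Phi_k\le(1+\frac2{\eta N})\E\Phi_{k-1}+1$, and $\E\Phi_N\le Ne^{2/\eta}$. Therefore
\[
\P\Big(\Big\|\sum_kz_kz_k^\top\Big\|>3\Big)\le\frac{Ne^{2/\eta}}{e^{3/\eta}-1}\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sample}
Let $(w_i)_{i\le n_1}$ and $(x_j)_{j\le m}$ be independent i.i.d.\ families of random vectors, and let $K$ be a real kernel. All of these may depend on $n$. Let $\e,c>0$ be fixed. Suppose that $\|K\|_\op\le\e/\sqrt n$, that $K=O_*(n^{1/8})$, and that
\[
\E_xK(w_1,x)^2\le\e^2+O_*(n^{-c}),\qquad \E_xK(w_1,x)K(w_2,x)=O_*(n^{-c}).
\]
Suppose that the last two bounds also hold with $w$ and $x$ exchanged. Then w.h.p.\ $\|K(W,X)\|\le C(\phi,\psi)\,\e\sqrt n$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:gram} to the vectors $K(\cdot,x_j)\in L^2(w)$, with $q$ large. It shows that w.h.p.\ the matrix $\Sigma=(\E_wK(w,x_j)K(w,x_{j'}))_{j,j'}$ has norm at most $C\e^2$.

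Given $X$, the vectors $y_i=m^{-1/2}(K(w_i,x_j))_{j\le m}$ are i.i.d.\ with second moment matrix $\Sigma/m$. By the Marcinkiewicz--Zygmund inequality,
\[
\langle y_i,y_{i'}\rangle=\E_xK(w_i,x)K(w_{i'},x)+O_*(n^{-1/4}),
\]
also when $i=i'$. By Markov's inequality, for $X$ outside an event of vanishing probability, the hypotheses of Lemma \ref{lem:gram} hold conditionally on $X$, with $a=C\e$ and $q$ large. That lemma gives the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:approx}}

We apply Lemma \ref{lem:sample} to the pairs $(w_i',\tilde w_i)$ and $(x_j',\tilde x_j)$, with the kernel
\[
K=F(w',x')-G(\tilde w,\tilde x).
\]
Write $S'=w'\cdot x'/\sqrt n$ and $\tilde S=\tilde w\cdot\tilde x/\sqrt n$.

The kernel $e_k(\tilde w\odot\tilde x/\sqrt n)$ has operator norm $n^{-k/2}$. So Lemma \ref{lem:edge} gives $\|K\|_\op\le\|c_1S'-b_1\tilde S\|_\op+o(n^{-1/2})$. Centering $\w'$ and $\x'$ costs $O(L^{-3})$. After that, the sum over $\ell$ defining $c_1S'-b_1\tilde S$ is an orthogonal direct sum. Since $|c_1-b_1|\le\e$, for $R$ large we get
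\[
\sqrt n\,\|K\|_\op\le\|c_1W_{11}X_{11}-b_1\tilde W_{11}\tilde X_{11}\|_2+o(1)\le2\e .
\]

We turn to the other hypotheses. By Bernstein's inequality and \eqref{eq:mom}, each inner product between two of the vectors $w_1',\tilde w_1,w_2',\tilde w_2$, divided by $n$, is within $O_*(n^{-2\delta})$ of its mean. This includes the squared norms, and the same holds for columns. In particular $J(w',x')=O_*(n^{-2\delta})$. Let $P_n(y)=P(y)\chi(y/\log n)$. By \eqref{eq:newton} and the sub-Gaussian tail of $\tilde S$,
\[
K=f_n(S')-P_n(\tilde S)+O_*(n^{-2\delta}),\qquad\|f_n\|_\BV+\|P_n\|_\BV\le Cn^{\delta/16}.
\]
So $K=O_*(n^{1/8})$.

Now condition on the rows $1$ and $2$, and apply Lemma \ref{lem:clt} to each pair among $S_1',\tilde S_1,S_2',\tilde S_2$. The limiting correlation is $0$ between different rows. Between $S_i'$ and $\tilde S_i$ it is $\varrho=\E[W_{11}\tilde W_{11}]\,\E[X_{11}\tilde X_{11}]$. Since $n^{-3/2}\sum_\ell|w'_\ell|^3\le n^{-\delta}|w'|^2/n$, we may take $\upsilon=O_*(n^{-\delta})$. Write $K_i$ for the kernel evaluated at row $i$, and recall that $\E f(\N)=\E P(\N)=0$. We obtain
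\[
\E_xK_1K_2=O_*(n^{-\delta/8}),\qquad\E_xK_1^2=\E\big(f(\N_1)-P(\N_2)\big)^2+O_*(n^{-\delta/8}),
\]
where $\N_1$ and $\N_2$ have correlation $\varrho$. As $R\to\infty$ we have $\varrho\to1$, so the last expectation is at most $4\e^2$ for $R$ large. The same computation applies to columns. Lemma \ref{lem:sample}, with $2\e$ in place of $\e$, completes the proof. \qed

\section{Proofs of the main results}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\e>0$. Since $\E f(\N)=0$, there is a polynomial $P$ as in Proposition \ref{prop:approx}. That proposition and Lemmas \ref{lem:tail} and \ref{lem:entries} show that, under $\Tp$ alone and for $R$ large,
\begin{equation}\label{eq:decomp}
\|Y-J(W,X)-G(\tilde W,\tilde X)\|\le C\e\sqrt n\quad\text{w.h.p.}
\end{equation}
If $c_2=0$, then $J(W,X)=J(\tilde W,\tilde X)$. Otherwise
\begin{equation}\label{eq:JJ}
\E\|J(W,X)-J(\tilde W,\tilde X)\|_\HS^2\le Cn\big(\|W_{11}^2-\tilde W_{11}^2\|_2^2+\|X_{11}^2-\tilde X_{11}^2\|_2^2\big),
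\end{equation}
and by $\Mf$ the bracket tends to $0$ as $R\to\infty$.

Let $\tilde Y=(G+J)(\tilde W,\tilde X)$. For $R$ large, we have $\|Y-\tilde Y\|\le C\e\sqrt n$ with probability at least $1-\e-o(1)$. By Weyl's inequality, corresponding singular values of $Y/\sqrt m$ and $\tilde Y/\sqrt m$ then differ by at most $C\e$. Proposition \ref{prop:multi} gives the limits for $\tilde Y$. As $\e\to0$ and $R\to\infty$, the parameters $\theta_1,\theta_2,\mathbf A$ of $\tilde Y$ tend to those of $Y$. The theorem follows from the continuity of $\bar\rho$. Because the comparison covers all singular values, it also shows that $\mathbf u_+$ is the right edge of the limiting e.e.d.\ of $M$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}

Theorem \ref{thm:main} gives $3\Rightarrow1$, and $1\Rightarrow2$ is clear. Assume 2. Then w.h.p.\ every row and every column of $Y$ has squared norm at most $Cm$.

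\emph{Step 1: $\Wf$ holds.} Say that $|f(y)|\to\infty$ as $y\to+\infty$; the other case is symmetric. For a unit vector $u$, the Marcinkiewicz--Zygmund and Jensen inequalities give
\[
\E|u\cdot x_1|\ge c\,\E\Big(\sum_\ell u_\ell^2X_{\ell1}^2\Big)^{1/2}\ge c\,\E|\x| .
\]
The variable $u\cdot x_1$ has mean $0$ and variance $1$. By the Paley--Zygmund inequality, $\P(u\cdot x_1>c')\ge c'$ for some $c'>0$ independent of $u$ and $n$.

Suppose that $\limsup_tt^4\P(|\w|>t)>0$, and let $R>0$. Along a subsequence, with probability bounded below, some row satisfies $|w_i|\ge R\sqrt n$. Given $W$, w.h.p.\ at least $c'm/2$ of the $S_{ij}$ in that row exceed $c'R$. Then $\lambda_1\ge\frac{c'}2\inf_{y\ge c'R}f(y)^2$, which contradicts 2 for $R$ large. The same argument applies to $\x$. In case (a), Lemma \ref{lem:cond} now gives $\Tp$.

\emph{Step 2: $\Tp$ holds in case (b).} For a matrix $B$, let $\|B\|_\bullet$ be the largest $\ell^{2p}$ norm of a row or a column. Since $|y|^{2p}\le C(1+f(y)^2)$, we have w.h.p.\ $\|S\|_\bullet\le\tau:=Cn^{1/2p}$.

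Write $S=\sum_\ell B_\ell$ with the i.i.d.\ matrices $B_\ell=(\xi_{i\ell j})_{ij}$, and let $(B_\ell')$ be an independent copy. L\'evy's inequality for symmetric sums gives
\[
\P\big(\max_\ell\|B_\ell-B_\ell'\|_\bullet>2\tau\big)\le4\,\P(\|S\|_\bullet>\tau)\to0 .
\]
Hence $n\P(\|B_1-B_1'\|_\bullet>2\tau)\to0$. By Fubini's theorem, there are deterministic matrices $B$ with $n\P(\|B_1-B\|_\bullet>2\tau)\to0$. So w.h.p.\ all the $B_\ell$ are within $2\tau$ of $B$. Summing over $\ell$ gives $\|B\|_\bullet\le3\tau$. Thus w.h.p.\ $\max_\ell\|B_\ell\|_\bullet\le5\tau$, which means that
\[
\max_\ell\max(U_\ell^*V_\ell,\ U_\ell V_\ell^*)\le Cn^{p+1}.
\]
By \eqref{eq:Umax}, for each $\ell$ either $U_\ell\le n^{(p+1)/2}$ or $U_\ell\le CU_\ell^*$, and likewise for $V_\ell$. In all cases $U_\ell V_\ell\le C_0n^{p+1}$ for a constant $C_0$. So $Q_n\le C_0$ w.h.p.

This bound improves itself. Fix a small $\e>0$ and let $n'=\lfloor\e n\rfloor$. Cover the ranges of $i$, $\ell$ and $j$ by at most $2/\e$ sets each, of sizes $n_1(n')$, $n'$ and $m(n')$ respectively. Apply the bound at size $n'$ to each of the boundedly many resulting pairs of submatrices. Summing over the sets of rows and of columns gives $Q_n\le4C_0\e^{p-1}$ w.h.p. Since $p>1$, this proves $\Tp$.

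\emph{Step 3: $\Mf$ holds.} Suppose that $c_2\ne0$ and, say, $\E\w^4=\infty$. Proposition \ref{prop:multi}, with $J=0$, gives $\|G(\tilde W,\tilde X)\|=O_\P(\sqrt n)$. So \eqref{eq:decomp} and 2 imply $\|J(W,X)\|=O_\P(\sqrt n)$. This matrix has rank at most two. Comparing consecutive rows gives
\[
\|J(W,X)\|^2\ge\frac12\|J(W,X)\|_\HS^2\ge\frac{c_2^2m}{16n}\sum_{i\le n_1/2}Z_i^2,\qquad Z_i=\frac{|w_{2i}|^2-|w_{2i-1}|^2}{\sqrt n}.
\]
Each $\sqrt nZ_i$ is a sum of $n$ i.i.d.\ symmetric variables of infinite variance. By Fatou's lemma, $\E e^{itZ_i}\to0$ for $t\ne0$, so $|Z_i|\to\infty$ in probability. Hence $\frac1n\sum_iZ_i^2\to\infty$ in probability, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:heavy}}

Both fourth moments are finite. If $\zeta<0$, Lemma \ref{lem:cond}(ii) applies with exponents slightly smaller than $\alpha$ and $\beta$.

Assume $\zeta\ge0$. Take $\delta<\frac12-\frac2\alpha$, so that $(W',X')=(W,X)$ w.h.p. Proposition \ref{prop:approx} and \eqref{eq:JJ} do not use $\Tp$. So with $\tilde Y$ as in the proof of Theorem \ref{thm:main},
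\begin{equation}\label{eq:bulk}
\P\big(\|f_n(S)-\tilde Y\|\le C\e\sqrt n\big)\ge1-\e-o(1).
\end{equation}
We now approximate $Y-f_n(S)$ by a sparse matrix.

Order the entries of $W$ as $|W_{i_1\ell_1}|\ge|W_{i_2\ell_2}|\ge\cdots$, and set
\[
\omega_k=\frac{|W_{i_k\ell_k}|^{2p}}{(C_wnn_1)^{2p/\alpha}},\qquad v_\ell=\frac{V_\ell}{(C_xm)^{2p/\beta}} .
\]
Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process on $(0,\infty)$. We use three classical facts on stable domains of attraction; see \cite{LWZ}.
\begin{itemize}
\item For $s>\alpha/2p$, the sequence $(\omega_k^s)_k$ converges in law in $\ell^1$ to $(\Gamma_k^{-2ps/\alpha})_k$.
\item The ordered terms of $v_1$ converge in law in $\ell^1$ to $(\Gamma_k^{-2p/\beta})_k$.
\item For $s<\beta/2p$, we have $\sup_n\E v_1^s<\infty$.
\end{itemize}
The sum $\mathsf v=\sum_k\Gamma_k^{-2p/\beta}$ is a positive stable variable, with
\[
\E\mathsf v^{\alpha/2p}=\Gamma(1-\beta/2p)^{\alpha/\beta}\,\Gamma(1-\alpha/\beta)/\Gamma(1-\alpha/2p).
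\]

Fix $r$. For $k\le r$, let $I_k$ index the $r$ largest of the $|X_{\ell_kj}|$. W.h.p.\ the $i_k$ are distinct, the $\ell_k$ are distinct, and the $I_k$ are disjoint. Call the triples $(i_k,\ell_k,j)$ with $k\le r$ and $j\in I_k$ \emph{selected}. Let $\Xi_{ij}=a_p\xi_{i\ell j}^p$ for selected triples, and let the other entries of $\Xi$ be zero. Put
\[
\mathcal R=n^{-1-\zeta}\sum_{\text{not selected}}|\xi_{i\ell j}|^{2p}.
\]
Choose $s\in(\alpha/2p,\beta/2p)$, so that $s<1$. Let $v_1^{(r)}$ be $v_1$ without its $r$ largest terms. By subadditivity of $y\mapsto y^s$,
\[
\E[\mathcal R^s\mid W]\le C\,\E v_1^s\sum_{k>r}\omega_k^s+C\,\E(v_1^{(r)})^s\sum_{k\le r}\omega_k^s .
\]
So $\mathcal R\to0$ in probability as $n\to\infty$ and then $r\to\infty$.

For a selected triple, condition on $W$ and on row $\ell$ of $X$. Then $S_{ij}-\xi_{i\ell j}$ is centered, with variance at most $\max_i|w_i|^2/n=O_\P(1)$. Since $|\xi_{i\ell j}|$ has order $n^{(1+\zeta)/2p}$, we get $Y_{ij}-f_n(S_{ij})=\Xi_{ij}(1+o_\P(1))$. For the other entries we use the entrywise bound of Lemma \ref{lem:tail}. Altogether,
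\begin{equation}\label{eq:sparse}
\|Y-f_n(S)-\Xi\|_\HS^2\le\big(C\mathcal R+o_\P(1)\big)n^{1+\zeta}.
\end{equation}

The nonzero singular values of $\Xi$ are the norms of its nonzero rows. Multiply their squares by $\psi/(mn^\zeta)$, and let $n\to\infty$ and then $r\to\infty$. They converge in law to the points
\[
a_p^2\phi\psi\,(C_w/\psi)^{2p/\alpha}(C_x/\phi)^{2p/\beta}\ \Gamma_k^{-2p/\alpha}\,\mathsf v_k\qquad(k\ge1),
\]
where the $\mathsf v_k$ are i.i.d.\ copies of $\mathsf v$, independent of $(\Gamma_k)$. By the marking and mapping theorems, these points form the Poisson process $(\pi_k)$.

If $\zeta>0$, then $\|f_n(S)\|=O_\P(\sqrt n)$ by \eqref{eq:bulk}, which is negligible at the scale $n^{(1+\zeta)/2}$. The claim follows from \eqref{eq:sparse} and Weyl's inequality.

If $\zeta=0$, note that w.h.p.\ $\Xi$ coincides with a function of the entries of $W$ and $X$ of modulus larger than $R$. That function is independent of $\tilde Y$. Using Skorokhod's representation for its singular values, we may therefore apply Lemma \ref{lem:sparse} conditionally on it. This gives the limit law of the top eigenvalues for $\tilde Y+\Xi$. By \eqref{eq:bulk}, \eqref{eq:sparse} and Weyl's inequality, letting $r\to\infty$, $\e\to0$ and $R\to\infty$ completes the proof. \qed

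\end{document}
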